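# Minimal contracts for dynamical systems in driving variable form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states are needed to express an assume/guarantee contract on linear systems in driving variable form. Equivalent contracts have equivalent assumptions, but their guarantees can differ in dimension. For contracts with rational coefficients, we compute in polynomial time guarantees that express the same contract with at most 3/2 times the least possible number of states. Achieving any smaller constant factor is ∃ℝ-hard, and hence NP-hard. If the minimum is taken over rational guarantees only, any algorithm with a smaller factor would decide Hilbert's tenth problem over ℚ. We also study the smallest assumptions that cover a given environment. These are explicit under a transversality condition, whereas in general their dimension is NP-hard to approximate within any constant.

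## I. Introduction

Contracts are meant to replace detailed models by simple specifications. In the theory of Besselink, Johansson and van der Schaft [1], a contract consists of two linear systems, the assumptions and the guarantees. Its simplicity is therefore naturally measured by state dimension.

A single linear system is minimized up to bisimulation by linear algebra [2]. A contract leaves more freedom, because its guarantees matter only where its assumptions hold. Indeed, [1, Remark 5] and [3, Remark 6] observe that different guarantees can express the same contract. This raises the question studied here: *what is a minimal realization of a contract, and can it be found?*

First, we bound the least dimension of the guarantees from both sides by explicit invariants. The bounds coincide unless one of finitely many associated modules is free and nonzero. For rational data, we give a deterministic polynomial-time algorithm that comes within a factor 3/2 of the minimum.

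Second, we show that 3/2 is optimal unless P = ∃ℝ. Here ∃ℝ is the class of problems reducible to real solvability of polynomial equations, which contains NP. The same constant is the exact worst-case price of requiring rational coefficients in the guarantees.

Third, we consider the choice of assumptions when the system, the guarantees and an actual environment are given. If the system and the environment together drive every external direction, one subspace computation gives minimal assumptions. The problem is NP-hard when a single direction is missing, and in general it has no polynomial-time constant-factor approximation unless P = NP.

For finite automata, minimization with partly unspecified behavior is NP-hard [4] and admits no constant-factor approximation unless P = NP [5]. It underlies the search for small assumptions in [6]. For linear systems, the closest work concerns controllers that achieve a given behavior by interconnection. Regular controllers are parametrized in [7], the number of control variables is minimized in [8], and the case in which McMillan degrees add is characterized in [9], [10]. These works require the equations of the controller to be independent of those of the plant, whereas our algorithm relies on allowing a redundant equation. Related hardness results concern static pole placement [11] and positive realization [12]. A connection between rank minimization and Hilbert's tenth problem over ℚ appears in [13]. We know of no earlier approximation threshold for minimal realizations of contracts.

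Section II describes simulation algebraically. Sections III and IV establish the two sides of the threshold, and Section V treats assumptions. An example and conclusions follow in Sections VI and VII.

*Notation.* The external space is $\mathcal W=\mathbb R^q$. We write $P=\mathbb R[s]^{1\times q}$ for the polynomial rows, $P_0$ for the constant rows, and $e_i$ for the unit rows. The *cut* of $r\in P$ is $\kappa r=(r-r(0))/s$. A system or contract is *rational* if its matrices have entries in $\mathbb Q$. All algorithmic statements concern rational data and bit complexity. To approximate a minimum $m$ within a factor $c$ is to return a number in $[m,cm]$.

## II. Systems in driving variable form

We recall the setting of [1]. A system is given by
$$\Sigma:\quad \dot x=Ax+Gd,\qquad w=Cx,\qquad 0=Hx. \tag{1}$$
Its consistent subspace $\mathcal V^*$ is the largest $\mathcal V\subset\ker H$ with $A\mathcal V\subset\mathcal V+\operatorname{im}G$. We call the elements of $(Ax+\operatorname{im}G)\cap\mathcal V^*$ the *successors* of $x\in\mathcal V^*$.

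By [1, Lemma 1 and Definition 2], $\Sigma_1$ is simulated by $\Sigma_2$, written $\Sigma_1\preccurlyeq\Sigma_2$, exactly when some subspace $\mathcal S\subset\mathcal V_1^*\times\mathcal V_2^*$ projects onto $\mathcal V_1^*$ and has the following property. For all $(x_1,x_2)\in\mathcal S$, we have $C_1x_1=C_2x_2$, and each successor of $x_1$ is paired in $\mathcal S$ with a successor of $x_2$. Systems that simulate each other are *equivalent*, written $\sim$.

The composition $\Sigma_1\otimes\Sigma_2$ imposes $w=w_1=w_2$ and is an infimum for $\preccurlyeq$ [1, Theorem 3]. We also use the parallel connection $\Sigma_1\vee\Sigma_2$, in which the two systems evolve independently and $w=w_1+w_2$.

A *run* of (1) is a sequence $x_0,x_1,\dots$ in $\ker H$ with $x_{k+1}\in Ax_k+\operatorname{im}G$. One may think of the successive derivatives of a smooth trajectory at time zero. The states occurring in runs are exactly those in $\mathcal V^*$. The *output* of a run is the sequence $(Cx_k)$. Let $B(\Sigma)$ be the space of all outputs, and $T(\Sigma)$ the space of outputs with $x_0=0$.

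The pairing $\langle\sum f_ks^k,w\rangle=\sum f_kw_k$ identifies the space of sequences with the algebraic dual of $P$. Define
$$N(\Sigma)=B(\Sigma)^\perp\subset P,\qquad Y(\Sigma)=T(\Sigma)^\perp\subset P.$$
Thus $N$ consists of the differential equations satisfied by $w$, and $Y$ of the differential expressions in $w$ that are functions of the state. Since the first term of a run can be discarded, $N$ is an $\mathbb R[s]$-module. The space $Y$ contains $N+P_0$. It is $\kappa$-invariant, since a run from zero can be delayed.

**Lemma 1.** *For any two systems,*
$$\Sigma_1\preccurlyeq\Sigma_2\iff B_1\subset B_2,\ T_1\subset T_2\iff N_2\subset N_1,\ Y_2\subset Y_1.$$
*The system $\Sigma_1\otimes\Sigma_2$ has the spaces $B_1\cap B_2$, $T_1\cap T_2$, $N_1+N_2$ and $Y_1+Y_2$. The system $\Sigma_1\vee\Sigma_2$ has the spaces $B_1+B_2$ and $T_1+T_2$.*

*Proof.* A given sequence $w$ is an output if a certain linear system, with finitely many unknowns in each equation, is solvable. Such a system is solvable unless a finite combination of its equations reads $0=1$. Hence $B=N^\perp$, and likewise $T=Y^\perp$. This gives the second equivalence. The formulas for $B$ and $T$ are immediate, and those for $N$ and $Y$ follow by duality.

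A simulation relation contains $(0,0)$ and lets runs be matched step by step, which gives both inclusions. Conversely, assume the inclusions. Let $\mathcal S$ consist of the pairs $(x_1,x_2)$ from which there are runs $(x_{1,k})$ and $(x_{2,k})$ with equal outputs. This subspace projects onto $\mathcal V_1^*$. If $x_1'$ is a successor of $x_1$, then $\Sigma_1$ has a run $0,\,x_1'-x_{1,1},\dots$, whose output is also produced by a run of $\Sigma_2$ from zero. Add these two runs to the given ones and discard the first terms. This pairs $x_1'$ with a successor of $x_2$. ∎

In particular, $\otimes$ and $\vee$ inherit the modular law from subspaces:
$$\Sigma_1\preccurlyeq\Sigma_3\implies(\Sigma_1\vee\Sigma_2)\otimes\Sigma_3\sim\Sigma_1\vee(\Sigma_2\otimes\Sigma_3). \tag{2}$$

Put $n(\Sigma)=\dim B/T=\dim Y/N$. The next construction is a version of the quotients in [2], [14].

**Lemma 2.** *Let $\Sigma\preccurlyeq\Sigma'$, and let $\mathcal U$ be the space of states of $\Sigma$ that have an output in $T(\Sigma')$. There is a system $\Sigma/\mathcal U$, computable in polynomial time, of dimension $\dim\mathcal V^*/\mathcal U\le n(\Sigma')$ and with $\Sigma\preccurlyeq\Sigma/\mathcal U\preccurlyeq\Sigma'$.*

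*Proof.* Sending a state to the class of any of its outputs defines a linear map $\mathcal V^*\to B(\Sigma')/T(\Sigma')$ with kernel $\mathcal U$. This proves the inequality. Moreover, $x\in\mathcal U$ exactly when $(x,0)$ is consistent in $\Sigma\otimes\Sigma'$. So $\mathcal U$ is found by linear algebra and lies in $\ker C$.

Choose $F$ such that $A_F=A+GF$ preserves $\mathcal V^*$. Let $\pi$ project $\mathcal V^*$ along $\mathcal U$ onto a complement. On this complement, define $\Sigma/\mathcal U$ by the state map $\pi A_F$, the driving directions $\pi(A_F\mathcal U+(\operatorname{im}G\cap\mathcal V^*))$ and the output map $C$. Then $\pi$ maps runs to runs with the same output, so $\Sigma\preccurlyeq\Sigma/\mathcal U$.

Conversely, a run of $\Sigma/\mathcal U$ from $z$ lifts to a run of $\Sigma$ from $z$ perturbed at each step $k\ge0$ by some $u_k\in\mathcal U$. Its output is an output of $\Sigma$ from $z$, plus the sum over $k$ of an output from $u_k$ delayed by $k$ steps. Each delayed term lies in $T(\Sigma')$, and each polynomial row involves only finitely many of them. Their sum therefore lies in $Y(\Sigma')^\perp=T(\Sigma')$. Lemma 1 completes the proof. ∎

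For $\Sigma'=\Sigma$ the map in this proof is onto. Hence $n(\Sigma)$ is the least dimension of a system equivalent to $\Sigma$, and Lemma 2 attains it.

We also need a normal form. It combines minimal bases [15] with the state maps of [16], and the rows $y_i$ account for the difference between simulation and inclusion of smooth behaviors.

**Lemma 3.** *Given nonzero rows $r_1,\dots,r_p$ and $y_1,\dots,y_l$, one can construct in polynomial time a system $\mathcal L[r;y]$ with*
$$N=\sum_j\mathbb R[s]r_j,\qquad Y=N+P_0+\operatorname{span}\{\kappa^kr_j,\ \kappa^ky_i: k\ge0\}.$$
*If the constant rows among the $r_j$ are independent, then*
$$n(\mathcal L[r;y])\le q+\sum_j(\deg r_j-1)+\sum_i\deg y_i. \tag{3}$$
*Conversely, every $\Sigma$ is equivalent to a* normal form *$\mathcal L[r;y]$ with these properties:*

1. *The leading coefficient vectors of all listed rows are independent, their degrees are at most $n(\Sigma)$, and (3) is an equality.*
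2. *Each row of $N$ is a linear combination of rows $s^kr_j$ of no larger degree. The same holds for $Y$ with the rows $s^kr_j$, $\kappa^kr_j$, $\kappa^ky_i$ and $e_i$.*

*For rational $\Sigma$, a rational normal form is computable in polynomial time.*

*Proof.* Start with $\dot w=d$. For each listed row $f=\sum_{k=0}^\ell f_ks^k$, add states $\xi_0,\dots,\xi_\ell$ with
$$\xi_0=f_\ell w,\qquad \dot\xi_{k-1}=\xi_k-f_{\ell-k}w\quad(1\le k\le\ell),$$
and with $\dot\xi_\ell$ free. If $f$ is one of the $r_j$, also impose $\xi_\ell=0$. At step $t$ of a run, $\xi_k$ equals $\langle s^t\kappa^{\ell-k}f,w\rangle$. This gives the stated $N$ and $Y$. Counting the spanning rows of $Y/N$ gives (3).

For the converse, let $\Lambda_a(X)\subset P_0$ be the space of coefficients of $s^a$ in the rows of $X$ of degree at most $a$. We have a flag
$$\Lambda_0(N)\subset\Lambda_1(N)\subset\dots\subset\Lambda_1(Y)\subset\Lambda_0(Y)=P_0,$$
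and $n=n(\Sigma)=\sum_{a\ge0}\dim\Lambda_a(Y)/\Lambda_a(N)$. The summands are nonincreasing, so they vanish for $a\ge n$.

Choose a basis of $P_0$ adapted to the flag. For each basis vector in $\Lambda_n(N)$, take $r_j\in N$ of least degree with this leading coefficient. For each other basis vector in $\Lambda_1(Y)$, take $y_i\in Y$ of largest degree with this leading coefficient. Repeated subtraction of leading terms proves property 2, and hence equivalence.

These basis vectors contribute $\deg r_j$ and $\deg y_i+1$ to the sum for $n$, and the remaining ones contribute $1$ each. This gives equality in (3). Only the first $n+1$ terms of outputs are involved, so all choices are made by linear algebra. ∎

We call the $r_j$ the *equations* of the system, and write $\mathcal L[r]$ if there are no rows $y_i$.

## III. Minimal guarantees

A contract is a pair $\mathcal C=(\mathcal A,\mathcal G)$ of systems. An environment $\mathcal E$ is compatible with it if $\mathcal E\preccurlyeq\mathcal A$. A system $\Sigma$ implements it exactly when $\mathcal A\otimes\Sigma\preccurlyeq\mathcal G$ [1, Lemma 5].

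**Definition 1.** Contracts are *equivalent* if they have the same compatible environments and the same implementations. The least state dimension of the guarantees in a contract equivalent to $\mathcal C$ is denoted by $\gamma(\mathcal C)$.

The contracts $(\mathcal A,\mathcal G)$ and $(\mathcal A',\mathcal G')$ are equivalent exactly when $\mathcal A\sim\mathcal A'$ and $\mathcal A\otimes\mathcal G\sim\mathcal A\otimes\mathcal G'$. Necessity follows by using the assumptions as environments and the guarantees as implementations. Sufficiency holds because $\otimes$ is an infimum. Thus Lemma 2 minimizes the assumptions, and only the guarantees remain to be chosen.

Fix a normal form $\mathcal L[r_1,\dots,r_p;y_1,\dots,y_l]$ of $\mathcal A\otimes\mathcal G$, with spaces $N$ and $Y$. By Lemma 1, the condition on $\mathcal G'$ is
$$N(\mathcal A)+N(\mathcal G')=N,\qquad Y(\mathcal A)+Y(\mathcal G')=Y. \tag{4}$$
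Let $N_a$ be the module generated by the $r_j$ of degree at most $a$, and let $p_0$ be the number of constant $r_j$. Define
$$Q_a=N/(N(\mathcal A)+N_a)\quad(a\ge1),$$
$$\Omega=Y/(Y(\mathcal A)+\kappa Y),\qquad \Omega_a=\Omega/\operatorname{span}\{y_i:\deg y_i\le a\}\quad(a\ge0).$$
Since $r=\kappa(sr)$, we have $N\subset\kappa Y$, so the $y_i$ span $\Omega$. Put
$$n_0=q-p_0+\sum_{a\ge0}\dim\Omega_a.$$

A *cover* is a list of rows $g_j\in N$ of degree at least two that generate $Q_1$. Its *cost* is
$$\sum_j(\deg g_j-1)=\sum_{a\ge1}t_a,\qquad t_a=\#\{j:\deg g_j>a\}. \tag{5}$$
The following lemma shows that the two conditions in (4) can be optimized separately.

**Lemma 4.** *The number $\gamma(\mathcal C)-n_0$ is the least cost of a cover. For rational $\mathcal C$, a rational cover of cost $c$ yields in polynomial time rational guarantees that satisfy (4) and have dimension at most $n_0+c$.*

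*Proof.* Let $\mathcal G'$ satisfy (4) and have the normal form $\mathcal L[r';y']$. At most $p_0$ of the $r_j'$ are constant, and those of degree at least two form a cover. The $y_i'$ span $\Omega$, and by Lemma 3 those of degree at most $a$ vanish in $\Omega_a$. So at least $\dim\Omega_a$ of them have degree greater than $a$, which gives $\sum_i\deg y_i'\ge\sum_a\dim\Omega_a$. Equality in (3) now yields the lower bound.

Conversely, scan the $y_i$ by increasing degree, and keep those that are independent in $\Omega$ of their predecessors. The degrees of the kept rows sum to $\sum_a\dim\Omega_a$. This step is linear algebra in the finite-dimensional space $Y/N$, whose elements are functionals on the consistent subspace of $\mathcal A\otimes\mathcal G$.

Form $\mathcal G'$ by Lemma 3 from the kept $y_i$, taking as equations the cover and the $r_j$ of degree at most one. Then $n(\mathcal G')\le n_0+c$, and the first condition in (4) holds. The space $Y'=Y(\mathcal A)+Y(\mathcal G')$ is $\kappa$-invariant, contains $N$, and satisfies $Y=Y'+\kappa Y$. Hence $Y=Y'+\kappa^kY$ for every $k$. For large $k$ all $\kappa^ky_i$ vanish, so $\kappa^kY\subset Y'$ and $Y'=Y$. Finally, reduce $\mathcal G'$ by Lemma 2. ∎

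We can now state the first main result.

**Theorem 5.** *Let $\mu_a$ be the least number of generators of $Q_a$. Let $\delta$ be the number of indices $a\ge1$ for which $Q_a$ is free and nonzero. Then*
$$n_0+\sum_{a\ge1}\mu_a\ \le\ \gamma(\mathcal C)\ \le\ n_0+\sum_{a\ge1}\mu_a+\delta. \tag{6}$$
*For rational $\mathcal C$, a deterministic polynomial-time algorithm returns an equivalent rational contract whose guarantees have dimension at most*
$$n_0+\tfrac32\big(\gamma(\mathcal C)-n_0\big)\le\tfrac32\gamma(\mathcal C).$$
*This dimension also obeys the upper bound in (6), so it is minimal if $\delta=0$.*

*Proof.* See Appendix A. ∎

*Remark 1.* The constant arises as follows. Generating a free module of rank $m$ by exactly $m$ rows requires a determinant to be a nonzero constant, whereas $m+1$ rows can be chosen generically. For $m=1$ the determinant condition is linear. For $m\ge2$ the extra row costs a factor of at most $(m+1)/m\le3/2$. ◁

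## IV. Limits of approximation

For a rational contract, let $\gamma_{\mathbb Q}$ be the minimum in Definition 1 taken over rational guarantees, and write $\gamma_{\mathbb R}=\gamma$. The next theorem shows that the case $m=2$ of Remark 1 encodes arbitrary polynomial equations.

**Theorem 6.** *Let a system of quadratic equations with integer coefficients and an integer $D\ge1$ be given. In time polynomial in $D$ and the size of the system, one can construct a rational contract $\mathcal C$, with $q$ independent of $D$, such that for $\mathbb F\in\{\mathbb Q,\mathbb R\}$:*

1. *$\gamma_{\mathbb F}(\mathcal C)\le q+2D$ if the equations have a solution over $\mathbb F$;*
2. *$\gamma_{\mathbb F}(\mathcal C)\ge q+3D$ otherwise.*

*Proof.* See Appendix B. ∎

**Corollary 7.** *For rational contracts and any fixed $0<\varepsilon\le1/2$, the following hold.*

1. *Deciding whether $\gamma(\mathcal C)\le k$ is ∃ℝ-complete. Approximating $\gamma(\mathcal C)$ within $3/2-\varepsilon$ is ∃ℝ-hard.*
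2. *The supremum of $\gamma_{\mathbb Q}/\gamma$ over contracts with $\gamma>0$ is $3/2$.*
3. *Any algorithm that approximates $\gamma_{\mathbb Q}$ within $3/2-\varepsilon$, whatever its running time, yields a decision procedure for rational solvability of polynomial equations.*

*Proof.* Auxiliary variables make any polynomial system quadratic, and real solvability of such systems is ∃ℝ-complete [17]. For $D\ge q/\varepsilon$ we have $(3/2-\varepsilon)(q+2D)<q+3D$. This proves the hardness claims and statement 3.

For membership, guess guarantees of dimension at most $\min(k,n(\mathcal G))$. Equivalence is then checked with polynomially many real arithmetic operations and comparisons by [1, Theorem 6 and Remark 4]. Problems with such a verification procedure lie in ∃ℝ [18].

In statement 2, the upper bound follows from Theorem 5. The lower bound follows from the equation $x^2=2$ as $D\to\infty$. ∎

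*Remark 2.* The preprint [19] states that no algorithm decides whether an integer polynomial has a rational zero. Granting this result, $\gamma_{\mathbb Q}$ can be approximated within $3/2$ in polynomial time, but not within a smaller constant by any algorithm. Nothing else here depends on [19]. ◁

## V. Minimal assumptions

The assumptions become a design choice when a contract is written for a particular environment. Suppose that $\mathcal E\otimes\Sigma\preccurlyeq\mathcal G$.

**Definition 2.** Assumptions $\mathcal A$ are *admissible* if $\mathcal E$ is compatible with $(\mathcal A,\mathcal G)$ and $\Sigma$ implements $(\mathcal A,\mathcal G)$. Their least state dimension is denoted by $\alpha$.

Let $\mathcal F(\Sigma)=C(\operatorname{im}G\cap\mathcal V^*)$ be the space of external directions that $\Sigma$ drives directly. We say that $\mathcal E$ and $\Sigma$ are *transversal* if
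$$\mathcal F(\mathcal E)+\mathcal F(\Sigma)=\mathcal W. \tag{7}$$
This holds in the vehicle following example of [1], where each model leaves the variables of the other vehicle free.

**Theorem 8.** *Let $\mathcal E\otimes\Sigma\preccurlyeq\mathcal G$.*

1. *Let $\mathcal U$ consist of the states $x^e$ of $\mathcal E$ for which $(x^e,0,0)$ is consistent in $\mathcal E\otimes\Sigma\otimes\mathcal G$. Then $\mathcal E/\mathcal U$ is admissible. Under (7), its dimension is $\alpha$.*
2. *For rational data, admissible assumptions of dimension at most $\frac32(\alpha+n(\Sigma\otimes\mathcal G))$ are computable in polynomial time. If the guarantees are tight, meaning $\Sigma\otimes\mathcal G\sim\Sigma\otimes\mathcal E$, the bound improves to $\frac32\alpha$. Achieving a smaller constant in this case is ∃ℝ-hard.*
3. *Computing $\alpha$ is NP-hard even if the left side of (7) has codimension one. For unrestricted rational data, approximating $\alpha$ within any constant factor is NP-hard.*

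*Proof.* See Appendix C. ∎

## VI. Illustrative example

Consider $q$ vehicles with positions $w_i$ and engine time constants $\tau_i>0$. The assumptions state that no acceleration is commanded, and the guarantees require constant velocities:
$$\mathcal A:\ \tau_iw_i^{(3)}+\ddot w_i=0,\qquad\mathcal G:\ \ddot w_i=0\qquad(1\le i\le q).$$
Both $\mathcal G$ and $\mathcal A\otimes\mathcal G$ need $2q$ states as systems.

Here $N=s^2P$, $n_0=q$, and $Q_a=0$ for $a\ge2$, while
$$Q_1\cong\bigoplus_i\mathbb R[s]/(\tau_is+1).$$
This is a torsion module, so $\delta=0$. Theorem 5 gives $\gamma=q+m$, where $m$ is the largest number of vehicles that share a time constant.

If the time constants are distinct, any single equation $\sum_im_i\ddot w_i=0$ with all $m_i\ne0$ gives minimal guarantees, with $q+1$ states. For instance, it suffices to guarantee that the center of mass has constant velocity. Nonproportional weights give inequivalent systems. Minimal guarantees are therefore not unique, even up to mutual simulation.

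## VII. Conclusions

The assumptions of a given contract can be minimized exactly in polynomial time. For its guarantees, the best polynomial-time approximation factor is exactly 3/2 unless P = ∃ℝ. Choosing assumptions for a given environment is easy under transversality and harder in general.

Our reductions use an unbounded number of external variables, which assumptions and guarantees may both constrain. They do not settle the complexity for fixed $q$, or for the input-output contracts of [3].

## Appendix A. Proof of Theorem 5

The rows of degree greater than $a$ in a cover generate $Q_a$. Thus $t_a\ge\mu_a$, and Lemma 4 gives the lower bound in (6). For the upper bounds we adapt Forster's argument on generators of modules [20], so that it applies to all $Q_a$ at once.

*1) A potential.* Let a module $Q$ be presented by a polynomial matrix with $p$ columns. For $\lambda\in\mathbb C$, let $Q(\lambda)$ be the quotient of $\mathbb C^{1\times p}$ by the row space of this matrix at $s=\lambda$.

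By the Smith form, $\dim Q(\lambda)$ equals the rank $\rho(Q)$ except at finitely many *special* points, where it is larger. Its maximum is the least number $\mu(Q)$ of generators, and $Q$ is free exactly when there are no special points. Set $\nu(0)=0$ and
$$\nu(Q)=\max\{\mu(Q),\rho(Q)+1\}\qquad(Q\ne0).$$
Then $\nu=\mu+1$ for nonzero free modules, and $\nu=\mu$ otherwise.

*2) One step.* For a submodule $J\subset N$, put $Q_a^J=N/(N(\mathcal A)+N_a+J)$. Suppose that $h\in N$ generates $Q_c^J$, where $h=0$ is allowed if $Q_c^J=0$. For real $\theta$, let
$$g=h+\sum_{j:\ \deg r_j\le c}\theta^jr_j. \tag{8}$$
We claim that, for all but finitely many $\theta$, adjoining $g$ to $J$ strictly lowers $\nu(Q_a^J)$ for every $a$ with $Q_a^J\ne0$.

For $a\ge c$ the new quotient is zero. For $a<c$, the module $Q=Q_a^J$ is generated by $h$ and the $r_j$ in (8). So wherever $Q(\lambda)\ne0$, the class of $g$ in $Q(\lambda)$ is a nonzero polynomial in $\theta$ of degree at most $p$. Choose $\theta$ so that this class is nonzero at all special points and, if $\rho(Q)>0$, at one other point. Then $Q'=Q/\mathbb R[s]g$ satisfies
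$$\mu(Q')\le\max\{\mu(Q)-1,\rho(Q)\}=\nu(Q)-1.$$
If $\rho(Q)>0$, the extra point gives $\rho(Q')+1\le\rho(Q)\le\nu(Q)-1$. If $\rho(Q)=0$, then $\nu(Q')=\mu(Q')$. The claim follows in both cases.

*3) Completion.* While $Q_1^J\ne0$, take the least $c$ with $Q_c^J=0$ and apply the step with $h=0$. The new row has degree at most $c$. It is nonzero in $Q_1^J$, so its degree is at least two.

A row of degree greater than $a$ is added only while $Q_a^J\ne0$, and each such addition lowers $\nu(Q_a^J)$. Starting from $J=0$, we therefore obtain a *basic cover* with
$$t_a\le\nu(Q_a)\qquad(a\ge1).$$
This proves the upper bound in (6).

*4) Further candidates.* For each $c$ with $Q_c\cong\mathbb R[s]$, choose a row $h_c\in N$ of least degree that generates $Q_c$. Necessarily $\deg h_c>c$. Apply the step with $J=0$ and $h=h_c$, and then complete as in part 3.

The first row has degree $\deg h_c$, and all later rows have degree at most $c$. The first step also lowers $\nu(Q_a)$ for every $a<c$. Hence this cover satisfies
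$$t_a\le\nu(Q_a)\ \ (a<c),\qquad t_a=1\ \ (c\le a<\deg h_c),\qquad t_a=0\ \ (a\ge\deg h_c). \tag{9}$$
The algorithm returns the cheapest of these covers and the basic cover.

*5) The ratio.* Let $t_a^*$ be the counts (5) of an optimal real cover, and let $c\ge1$ be least with $t_c^*\le1$. For $a<c$ we have $t_a^*\ge2$, so
$$\nu(Q_a)\le\mu_a+1\le t_a^*+1\le\tfrac32t_a^*.$$
The module $Q_c$ is cyclic. If it is a torsion module, then so is $Q_a$ for every $a\ge c$, and $\nu(Q_a)=\mu_a\le t_a^*$ for these $a$. The basic cover then costs at most $3/2$ times the optimum.

Otherwise $Q_c\cong\mathbb R[s]$. The optimal cover has exactly one row of degree greater than $c$. This row generates $Q_c$, so its degree is at least $\deg h_c$. The cover (9) thus has $t_a\le t_a^*$ for all $a\ge c$, and again costs at most $3/2$ times the optimum. Lemma 4 gives the stated dimension.

*6) Running time.* Let $n=n(\mathcal A\otimes\mathcal G)$. At most $n$ of the $Q_a$ are nonzero. We present all modules in the basis $r_1,\dots,r_p$ of $N$. Smith forms and polynomial kernels over $\mathbb Q[s]$ are computable in polynomial time [21].

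If $Q_c\cong\mathbb R[s]$, the right kernel of its presentation matrix is generated by a column $\chi$ over $\mathbb Q[s]$ with coprime entries. A row $\sum u_jr_j$ generates $Q_c$ exactly when $\sum u_j\chi_j$ is a nonzero constant. So a generator of degree at most $b$ exists exactly when
$$\sum_ju_j\chi_j=1,\qquad\deg u_j\le b-\deg r_j$$
is solvable. This linear system is rational, so it is solvable over $\mathbb Q$ if it is solvable over $\mathbb R$. An optimal cover costs at most $n$. It therefore suffices to try $b\le n+1$, and to discard $c$ if all these attempts fail.

All presentation matrices then have entries of degree at most $d=\max\{n+1,n(\mathcal A)\}$. Each module has at most $pd$ special points, so a step excludes at most $np(pd+1)$ values of $\theta$. A suitable value is found by testing $\theta=1,2,\dots$ with Smith forms. Each cover takes at most $p+1$ steps. Since (8) always uses the original basis, coefficient lengths do not accumulate. ∎

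## Appendix B. Proof of Theorem 6

*1) Construction.* Let the unknowns be $x_1,\dots,x_k$ with $k\ge1$, and put $x_0=1$. Write each equation as $\sum_{i,j=0}^kf_{ij}x_ix_j=0$. Let $\mathcal Z$ be the space of symmetric matrices $Z$ that satisfy $\sum f_{ij}Z_{ij}=0$ for each equation. The system is solvable over $\mathbb F$ exactly when
$$xy^{\mathsf T}\in\mathcal Z\quad\text{for some }x,y\in\mathbb F^{k+1}\text{ with }x_0=y_0=1, \tag{10}$$
since symmetry forces $x=y$.

Put $q=2(k+1)+\dim\mathcal Z$. Using a rational basis of $\mathcal Z$, identify constant rows with triples $(x,y,Z)$, in which $x_0$ and $y_0$ are now unrestricted. For $0\le i,j\le k$, let
$$a_i=i+1,\qquad b_j=(k+2)(k+1+j).$$
The numbers $0$, $a_i$, $b_j$ and $a_i+b_j$ are pairwise distinct and smaller than $2b_0$. Define a $q\times2$ polynomial matrix $\Phi(z)$ by
$$(x,y,Z)\,\Phi(z)=(x_0+v,\ \ y_0+u+\omega),$$
where
$$u=\sum_ix_iz^{a_i},\qquad v=\sum_jy_jz^{b_j},\qquad\omega=\sum_{i,j}Z_{ij}z^{a_i+b_j}.$$

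The rows of $\Phi$ include $(1,z)$, $(z^{b_0},1)$ and $(0,z^2)$. We have
$$(0,1)=(z^{b_0},1)-z^{b_0}(1,z)+z^{b_0-1}(0,z^2),$$
so $\Phi$ has an explicit polynomial left inverse $\Psi$. Consequently, the map
$$\psi:P\to\mathbb R[s]^{1\times2},\qquad\psi(c)=c\,\Phi(s^D)$$
is onto, and the rows of $I-\Phi(s^D)\Psi(s^D)$ generate its kernel.

Use Lemma 3, without rows $y_i$, to construct $\mathcal A$ and $\mathcal G$ with
$$N(\mathcal A)=s^{D+1}\ker\psi,\qquad N(\mathcal G)=s^{D+1}P.$$
The only $\kappa$-invariant space containing $s^{D+1}P$ is $P$, so the first condition in (4) implies the second. Thus $\mathcal G'$ satisfies (4) exactly when its equations have the form $s^{D+1}c_j$ and the rows $\psi(c_j)$ generate $\mathbb R[s]^{1\times2}$.

*2) Solvable systems.* Given (10), take $c_1=(x,0,0)$ and $c_2=(0,y,xy^{\mathsf T})$. Their images under $\Phi$ are $(1,u)$ and $(v,1+uv)$, which form a matrix of determinant one. By (3), $\gamma_{\mathbb F}\le q+2D$.

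*3) Small guarantees give solutions.* Suppose that $\mathcal G'$ is defined over $\mathbb F$, satisfies (4), and has dimension less than $q+3D$. Its normal form has at least two equations $s^{D+1}c_j$, and
$$q+\sum_j(D+\deg c_j)<q+3D.$$
So there are exactly two equations, and $\deg c_1+\deg c_2<D$.

Let $R(s)$ have the rows $c_1,c_2$. Then $\det(R(s)\Phi(s^D))$ is a nonzero constant. The polynomial $\det(R(s)\Phi(z))$ has degree less than $D$ in $s$, so the substitution $z=s^D$ keeps its monomials distinct. It is therefore itself a nonzero constant, and so is $\det(R(0)\Phi(z))$.

Multiply $R(0)$ on the left by an invertible matrix over $\mathbb F$ so that $R(0)\Phi(0)=I$. Its rows $(x,y,Z)$ and $(x',y',Z')$ then have $x_0=y_0'=1$ and $y_0=x_0'=0$. Hence
$$\begin{aligned}1&=(1+v)(1+u'+\omega')-v'(u+\omega)\\&=1+u'+v+(\omega'+vu'-v'u)+(v\omega'-v'\omega).\end{aligned}$$
The four nonconstant groups involve, respectively, the exponents $a_i$, the exponents $b_j$, the exponents $a_i+b_j$, and exponents greater than $2b_0$. Each group therefore vanishes. This gives $u'=v=0$ and $\omega'=uv'$, that is, $Z'=xy'^{\mathsf T}$. So (10) holds over $\mathbb F$. ∎

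## Appendix C. Proof of Theorem 8

Put $\mathcal H=\Sigma\otimes\mathcal G$. If $\mathcal A$ is admissible, then (2) gives
$$(\mathcal A\vee\mathcal H)\otimes\Sigma\sim(\mathcal A\otimes\Sigma)\vee\mathcal H\sim\mathcal H.$$
Thus $\mathcal A\vee\mathcal H$ is admissible as well. In particular, $\mathcal E'=\mathcal E\vee\mathcal H$ is admissible.

*1) Transversal systems.* A state of $\mathcal E$ has an output in $T(\mathcal E')=T(\mathcal E)+T(\mathcal H)$ exactly when it has one in $T(\mathcal H)$, that is, when it lies in $\mathcal U$. Lemma 2 gives $\mathcal E\preccurlyeq\mathcal E/\mathcal U\preccurlyeq\mathcal E'$, so $\mathcal E/\mathcal U$ is admissible.

Now assume (7). The leading coefficient of a nonconstant row of $Y(\Sigma)$ annihilates $\mathcal F(\Sigma)$, as is seen by cutting the row down to degree one. The same holds for $\mathcal E$. Hence $Y(\mathcal E)\cap Y(\Sigma)=P_0$. By duality, every sequence with $w_0=0$ lies in $T(\mathcal E)+T(\Sigma)$.

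Let $\mathcal A$ be admissible, and let $x^e$ have an output $w\in T(\mathcal A)$. Write $w=t^e+t$ with $t^e\in T(\mathcal E)$ and $t\in T(\Sigma)$. Then $t$ is also an output from $x^e$, and
$$t\in T(\mathcal A)\cap T(\Sigma)\subset T(\mathcal H).$$
So $x^e\in\mathcal U$. Applying Lemma 2 to $\mathcal E\preccurlyeq\mathcal A$ shows that $n(\mathcal A)$ is at least the dimension of $\mathcal E/\mathcal U$.

*2) Approximation.* We claim that $\mathcal X\otimes(\mathcal E\vee\Sigma)\sim\mathcal E'$ exactly when $\mathcal X$ is admissible and $\mathcal E'\preccurlyeq\mathcal X$. The first condition gives $\mathcal E'\preccurlyeq\mathcal X$ and $\mathcal X\otimes\Sigma\preccurlyeq\mathcal E'\otimes\Sigma\sim\mathcal H$. The second gives $\mathcal X\otimes\Sigma\sim\mathcal H$, and (2) then yields the first.

Apply Theorem 5 to the contract $(\mathcal E\vee\Sigma,\mathcal E')$. By the claim, the returned guarantees are admissible assumptions. For optimal $\mathcal A$, the system $\mathcal A\vee\mathcal H$ is a candidate, so $\gamma\le\alpha+n(\mathcal H)$ for this contract. If the guarantees are tight, then $\mathcal H\preccurlyeq\mathcal E$ and $\gamma=\alpha$.

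For hardness, take a contract from Appendix B. Use its assumptions as $\Sigma$, and its guarantees as both $\mathcal E$ and $\mathcal G$. This instance is tight and has $\alpha=\gamma$.

*3) Hardness.* In both remaining reductions, $\mathcal E=\mathcal L[s^{D+1}e_1,\dots,s^{D+1}e_q]$. The systems $\Sigma$ and $\mathcal G$ have the form $\mathcal L[r]$, with modules $s^{D+1}K$ and $s^{D+1}M$. By Lemma 1, $\mathcal A$ is admissible exactly when
$$N(\mathcal A)=s^{D+1}J\quad\text{for a module }J\subset P\text{ with }M\subset J+K.$$
The inclusions for $Y$ are automatic, by $Y(\mathcal E)=P$ and $\kappa$-invariance. If the normal form of $\mathcal A$ has the equations $s^{D+1}c_1,\dots,s^{D+1}c_p$, then
$$n(\mathcal A)\ge q+pD+\sum_j\deg c_j. \tag{11}$$

*Codimension one.* Take a Subset Sum instance with positive integers $a_1,\dots,a_q$, $q\ge2$, and target $t$. Set $D=1$ and
$$\pi(s)=\prod_i(1+a_is),\qquad k=(1+ts,s^2,\dots,s^q),\qquad b=\frac{\pi\,k(0)-k}{s}.$$
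Let $K=\mathbb R[s]k$ and $M=\mathbb R[s]b$. Then $\mathcal F(\mathcal E)=0$, and $\mathcal F(\Sigma)$ is the hyperplane annihilated by the leading coefficient of $k$.

If $n(\mathcal A)<2q$, then by (11) the $c_j$ have fewer than $q$ coefficient vectors in total. So they all annihilate some real column $v\ne0$, and $bv=g\,kv$ for a polynomial $g$. Conversely, given such $v$ and $g$, the module $J=\{c:cv=0\}$ contains $b-gk$. It is generated by $q-1$ constant rows, so $\alpha\le2q-1$.

The polynomials $f=kv$ are exactly the nonzero ones of degree at most $q$ with $f'(0)=tf(0)$. The equation $bv=gf$ reads $f(1+sg)=f(0)\pi$. It is solvable for $g$ exactly when $f$ is a nonzero scalar multiple of $\prod_{i\in I}(1+a_is)$ for some $I$. Hence $\alpha<2q$ exactly when $\sum_{i\in I}a_i=t$ for some $I$.

*Constant factors.* Let $I_1,\dots,I_m$ be nonempty subsets of $\{1,\dots,q\}$. Let $\tau\ge1$ be the least size of a set that meets them all. Approximating $\tau$ within any constant factor is NP-hard [22]. Set
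$$D=q,\qquad\varphi_j=(s-j)^{q^2},\qquad\varphi=\prod_j\varphi_j,$$
and fix $i_j\in I_j$. Let $M$ be generated by the rows $(\varphi/\varphi_j)e_{i_j}$. Let $K$ be generated by all $\varphi e_i$ and all $(\varphi/\varphi_j)(e_i-e_{i'})$ with distinct $i,i'\in I_j$. Modulo $\varphi_j$, each row of $K$ vanishes outside $I_j$ and has entry sum zero.

If $I$ meets every $I_j$, then $J=\sum_{i\in I}\mathbb R[s]e_i$ satisfies $M\subset J+K$. Thus $\alpha\le q(1+\tau)$.

Conversely, take optimal $\mathcal A$, and let $R$ have the rows $c_1,\dots,c_p$. Since $M\not\subset K$, we have $p\ge1$, so (11) gives $\sum\deg c_j<q^2$. Choose a set $I$ of $p$ columns with $\det R_I\ne0$. This determinant has degree less than $q^2$.

Suppose that $I\cap I_j=\emptyset$, and write $(\varphi/\varphi_j)e_{i_j}=uR+k$ with $k\in K$. Then $uR_I\equiv0$ modulo $\varphi_j$, so $u\det R_I\equiv0$ modulo $\varphi_j$. The degree bound forces $u(j)=0$. Summing the entries at $s=j$ now gives $(\varphi/\varphi_j)(j)=0$, a contradiction.

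Hence $I$ meets every $I_j$, so $p\ge\tau$ and $\alpha=q(1+\tau)$. A constant-factor approximation of $\alpha$ would therefore give one of $\tau$. ∎
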